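# Minimax estimation of the emission laws of discrete input-output hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hidden Markov models driven by an observed input $(W_t)$, whose emission laws depend on $W_t$ and whose transition matrix depends on $(W_t,W_{t+1})$. David, Bellot, Le Corff and Lehéricy showed that such models are identifiable under full-rank conditions. We determine how many observations the recovery of the emission laws requires. Our setting is stationary and time-homogeneous, with finite alphabets, i.i.d. inputs of known law, and quantitative rank and positivity conditions. For every input law we find the minimax risk up to constants, including its dependence on the smallest singular value of the transitions. With $M$ equally likely inputs and the other model constants fixed, order $M^{5/3}$ observations are necessary and sufficient, or order $M^{4/3}$ if all inputs share their emission laws. The emission laws can thus be learned before most of the $M^2$ transition matrices have been used once. In contrast, with input-dependent emissions, the worst-case error of maximum likelihood from $n$ observations stays bounded away from zero when $M\ll n\ll M^2$.

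**Keywords:** Hidden Markov model, External signal, Minimax lower bound, Sample complexity, Maximum likelihood

## 1 Introduction

In an input-output hidden Markov model (HMM), an observed signal $(W_t)$ governs both a hidden Markov chain $(X_t)$ and the laws by which this chain emits observations $(Y_t)$. These models go back to [Bengio and Frasconi, 1994]. In the version of [David et al., 2024], the transition from $X_t$ to $X_{t+1}$ is an arbitrary function of the pair $(W_t,W_{t+1})$. Extending the spectral argument used for ordinary HMMs [Gassiat et al., 2016], that work identifies the parameters from the law of $Y_{t-1:t+1}$ given $W_{t-1:t+1}$. It also studies the consistency of the maximum likelihood estimator (MLE). Both results are qualitative.

Quantitative results exist for neighbouring models. For two-state HMMs without inputs, [Abraham et al., 2023a] give matching minimax bounds. With their other parameters fixed, the squared error for the emission laws is of order $1/(n\lambda^4)$, where $\lambda$ measures how far the transition matrix is from being singular. Nonparametric emissions are treated in [Abraham et al., 2023b]. When the transition depends on a single action, [Azizzadenesheli et al., 2016] give upper bounds for a spectral estimator. For independent multi-view data, [Tang et al., 2026] study optimal estimation of the joint distribution. We know of no matching bounds that describe the effect of the input law in the model of [David et al., 2024].

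With $M$ equally likely inputs, three scales suggest themselves. A given input appears once every $M$ steps, a given transition matrix once every $M^2$ steps, and a given triple of inputs once every $M^3$ steps. We show that the threshold for learning the emission laws is none of these.

Under Assumptions A1-2 below, Theorem 1 gives the minimax risk for every i.i.d. input law, and the threshold in the uniform case is $M^{5/3}$. The reason is that, in the worst case, an observation is informative only if its incoming and outgoing pairs of inputs both recur elsewhere in the trajectory. Theorem 2 shows that the threshold is still $M^{4/3}$ when the emission laws do not depend on the input. Consequently, for general input spaces, identifiability cannot be strengthened to any uniform rate of convergence (Corollary 1). Theorem 3 shows that the MLE fails between $M^{5/3}$ and $M^2$.

Several ingredients are borrowed. Random signs and collision counts are standard in distribution testing [Paninski, 2008], and the comparison of a noisy channel with an erasure channel is from [Polyanskiy and Wu, 2017]. Our first estimator uses the three-view decomposition of [Anandkumar et al., 2012]. It includes inputs in the views, as [Azizzadenesheli et al., 2016] do, and learns test functions on separate data, like the split-sample instruments of [Angrist and Krueger, 1995]. That a small part of a model may be estimable long before the whole is also the theme of [Kong and Valiant, 2018].

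Section 2 establishes the minimax risk. Section 3 treats common emission laws and Section 4 the MLE. Section 5 lists what remains open.

**Notations.** Vectors are columns. Norms of vectors, matrices and tensors are Euclidean (Frobenius). For a linear map $A$, let $s_{\min}(A)=\min_{\|z\|=1}\|Az\|$, and let $A^+$ be its pseudo-inverse. We write KL and TV for the Kullback-Leibler divergence and the total variation distance. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the quantities $K,J,\sigma,\kappa$ defined below.

## 2 Minimax risk for HMMs with external signals

Let $\mathsf W$ be a finite set, $\mathsf X=\{1,\dots,K\}$ and $\mathsf Y=\{1,\dots,J\}$, with $2\le K\le J$. We observe $(W_t,Y_t)_{1\le t\le n}$.

**A1** The inputs are i.i.d. with a known positive law $(p_u)_{u\in\mathsf W}$. Given the inputs, $(X_t,Y_t)$ is an HMM which moves from $X_t=x$ to $X_{t+1}=x'$ with probability $Q_{W_t,W_{t+1}}(x,x')$, and in which $X_t=x$ emits $y$ with probability $O_{W_t}(y,x)$. The process $(W_t,X_t,Y_t)$ is stationary.

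**A2** Each $Q_{u,v}$ belongs to the set $\mathcal Q$ of transition matrices with entries at least $\sigma$ and $s_{\min}\ge\lambda$. Each $O_u$ belongs to the set $\mathcal O$ of $J\times K$ column-stochastic matrices with entries at least $\sigma$ and $s_{\min}\ge\kappa$.

Throughout, $\sigma,\kappa,\lambda\in(0,c_0]$ are known, where $c_0=c_0(K,J)$ is small enough for the explicit constructions of Sections 2.1 and 4. These models satisfy Assumptions H1-8 of [David et al., 2024].

As states are identified only up to relabelling, set $\operatorname{dist}(O,O')=\min_\Pi\|O-O'\Pi\|$, where $\Pi$ ranges over permutation matrices. For $w\in\mathsf W$, let
$$\mathcal R_n(w)=\inf_{\hat O}\ \sup\ \mathbb E\big[\operatorname{dist}(\hat O,O_w)^2\big],$$
the supremum being over all parameters satisfying A2. Let $\mathcal R_n^{\rm com}$ be the same risk in the submodel where all the $O_u$ are equal. Define
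$$\omega_u=1\wedge np_wp_u\lambda^2,\qquad \chi=\sum_u p_u\omega_u,\qquad N=np_w\lambda^4\chi^2 .$$
For fixed $\lambda$, $\chi$ is of the order of the input mass covered by a sample of size $np_w$, in the sense of [Good, 1953].

**Theorem 1.** *Under A1-2, for every input law $p$, every $w\in\mathsf W$ and every $n\ge1$,*
$$\mathcal R_n(w)\asymp 1\wedge N^{-1}.$$
*In particular, if $p$ is uniform on $M$ inputs,*
$$\mathcal R_n(w)\asymp1\wedge\Big(\frac{M}{n\lambda^4}+\frac{M^5}{n^3\lambda^8}\Big).$$

For uniform inputs and small $\varepsilon$, the sample size needed for risk $\varepsilon^2$ is therefore of order
$$M\lambda^{-4}\varepsilon^{-2}+M^{5/3}\lambda^{-8/3}\varepsilon^{-2/3}.$$
For $M=1$ and $K=2$, this agrees with the dependence on $\lambda$ in [Abraham et al., 2023a].

### 2.1 Proof of the lower bound

For $1\le t<n$, *link* $t$ joins times $t$ and $t+1$, and its *type* is $e_t=(W_t,W_{t+1})$. Declare each link *open* with probability $\tau$, independently of the other links and of the inputs. An open link is *matched* if another open link has the same type. For $\mathsf V\subset\mathsf W$, let $L_{\mathsf V}$ count the times $2\le t\le n-1$ such that $W_t\in\mathsf V$ and links $t-1$ and $t$ are both matched.

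**Proposition 1.** *Under A1-2, there is $\tau\le C\lambda^2$ such that*
$$\mathcal R_n(w)\ge \frac{c}{1+\mathbb EL_{\{w\}}},\qquad \mathcal R_n^{\rm com}\ge\frac{c}{1+\mathbb EL_{\mathsf W}}.$$

*Proof.* **Step 1: a perturbation invisible to pairs.** Let $k=K-1$ and $a=1/(100J)$. For $0\le\gamma\le1/(2K)$, put
$$\pi^\gamma=(1/K+\gamma,\ 1/K-\gamma,\ 1/K,\dots,1/K).$$
Applying Gram-Schmidt to the constant function and $k$ state indicators gives $\xi^\gamma:\mathsf X\to\mathbb R^k$, smooth in $\gamma$, with mean zero and identity covariance under $\pi^\gamma$. Let $D^\gamma=\operatorname{diag}(\pi^\gamma)$. The matrix $\Xi^\gamma=(D^\gamma)^{1/2}[\mathbf 1,\xi^\gamma]$ is orthogonal, so
$$\|\xi^\gamma(x)\|^2=1/\pi^\gamma(x)-1\le2K.$$
Fix also $g:\mathsf Y\to\mathbb R^k$ with mean zero and identity covariance under the uniform law. Then $\|g(y)\|^2\le J$. For $b\in\mathsf B=\{-1,1\}^k$, define
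$$O^\gamma(y,x)=\frac{1+a\langle g(y),\xi^\gamma(x)\rangle}{J},\qquad r^\gamma(b\mid x)=\frac{1+a\langle b,\xi^\gamma(x)\rangle}{2^k}.$$

The entries of $O^\gamma$ lie in $[0.98/J,1.02/J]$. Since $O^\gamma=J^{-1}[\mathbf1,g]\operatorname{diag}(1,a,\dots,a)(\Xi^\gamma)^\top(D^\gamma)^{-1/2}$, we have $s_{\min}(O^\gamma)\ge a/\sqrt J$. Hence $O^\gamma\in\mathcal O$. Column $x$ is at squared distance $a^2(1/\pi^\gamma(x)-1)/J$ from the uniform law. Taking $x=2$ gives
$$\operatorname{dist}(O^\gamma,O^0)\ge c\gamma. \tag{1}$$

A *node* is a vector $(b^-,x,y,b^+)$, with law
$$\Lambda^\gamma(b^-,x,y,b^+)=\pi^\gamma(x)\,r^\gamma(b^-\mid x)\,O^\gamma(y,x)\,r^\gamma(b^+\mid x).$$
It has two properties.

- **(P1)** Each of the pairs $(b^-,y)$ and $(b^+,y)$ has law $2^{-k}J^{-1}(1+a^2\langle b,g(y)\rangle)$, whatever $\gamma$. In particular, $b^-$ and $b^+$ are each uniform.
- **(P2)** $\mathrm{KL}(\Lambda^0\|\Lambda^\gamma)\le C\gamma^2$, because $\Lambda^\gamma$ is smooth in $\gamma$ and bounded below.

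**Step 2: the transitions.** Products in $\mathsf B$ are taken coordinatewise. Fix signs $\beta_{u,v}\in\mathsf B$ and values $\gamma_1,\dots,\gamma_n$. Let $\eta_t\in\mathsf B$ be independent vectors with independent coordinates of mean $\rho=4\lambda/a^2\le1$. Independently *cut* each link with probability $1/2$.

Draw node 1 from $\Lambda^{\gamma_1}$. If link $t$ is cut, draw node $t+1$ afresh from $\Lambda^{\gamma_{t+1}}$. Otherwise draw it from that law conditioned on
$$b^-_{t+1}=\beta_{e_t}\eta_tb^+_t. \tag{2}$$

Suppose $\gamma_t=\gamma(W_t)$. As $\mathbb E[b^+\mid x]=a\xi^\gamma(x)$, the resulting process $(X_t,Y_t)$ is an input-output HMM with $O_u=O^{\gamma(u)}$ and
$$Q_{u,v}(x,x')=\pi^{\gamma(v)}(x')\Big(1+\frac{a^2\rho}{2}\sum_{i=1}^k\beta_{u,v,i}\,\xi_i^{\gamma(u)}(x)\,\xi_i^{\gamma(v)}(x')\Big).$$
These entries are at least $1/(4K)$. Moreover,
$$Q_{u,v}=(D^{\gamma(u)})^{-1/2}\,\Xi^{\gamma(u)}\operatorname{diag}(1,2\lambda\beta_{u,v})\,(\Xi^{\gamma(v)})^\top(D^{\gamma(v)})^{1/2},$$
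so $s_{\min}(Q_{u,v})\ge2\lambda/\sqrt3$. The matrix $Q_{u,v}$ transports $\pi^{\gamma(u)}$ to $\pi^{\gamma(v)}$, which gives stationarity. Thus A1-2 hold for every choice of signs. From now on the $\beta_{u,v}$ are i.i.d. uniform.

**Step 3: changing one node per segment.** The cuts divide $\{1,\dots,n\}$ into segments. Let $h_t\ge1$ be the position of $t$ within its segment, so that $\mathbb P(h_t=j)\le2^{1-j}$. Fix $\delta\le1/(2K)$. Let $P_j$ be the law of the inputs, the cuts and $Y_{1:n}$, averaged over $\beta$, when
$$\gamma_t=\delta\,\mathbb 1\{W_t\in\mathsf V,\ h_t\le j\}.$$
Under $P_0$ and $P_n$, the observations follow mixtures of admissible models whose emission matrices on $\mathsf V$ are $O^0$ and $O^\delta$ respectively.

Condition on the inputs and cuts. Then $P_{j-1}$ and $P_j$ differ only at the times in $I=\{t:W_t\in\mathsf V,\ h_t=j\}$, and each segment contains at most one of these. Given $\beta$, the nodes of a segment have joint law
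$$\prod_{\text{times }t}\Lambda^{\gamma_t}(b_t^-,x_t,y_t,b_t^+)\prod_{\text{links }t}2^k\,\mathbb P(\eta_t=\beta_{e_t}b_t^+b_{t+1}^-).$$
Both $b^-$ and $b^+$ are uniform under $\Lambda^\gamma$. A segment can therefore be generated outwards from any root, using (2) to move right and $b_t^+=\beta_{e_t}\eta_tb_{t+1}^-$ to move left. Take as root the element of $I$ if there is one, and the first time of the segment otherwise. The nodes in $I$ are then i.i.d. and independent of $(\beta,\eta)$. Their law is $\Lambda^0$ under $P_{j-1}$ and $\Lambda^\delta$ under $P_j$.

For every link $t$, set
$$Z_t=\begin{cases}\beta_{e_t}b_t^+&\text{if the link is uncut and }t\in I,\\ \beta_{e_t}b_{t+1}^-&\text{if the link is uncut and }t+1\in I,\\ \beta_{e_t}&\text{otherwise.}\end{cases}$$
The nodes outside $I$ are generated from $(\eta_tZ_t)_t$ by a kernel that does not involve $\beta$ and is the same under both laws. By data processing, it suffices to bound the divergence between the two laws of $(Y_I,(\eta_tZ_t)_t)$.

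**Step 4: erasures.** Apply Lemma 1 (Appendix A.2) to the coordinates of the $Z_t$, and reveal the whole of $Z_t$ whenever one of its coordinates is retained. This bounds the divergence by the average divergence of $(Y_I,(Z_t)_{t\text{ open}})$, where links are opened independently with probability
$$\tau=1-(1-\rho^2)^k\le C\lambda^2.$$

Condition also on the open links. If an open link $t$ is unmatched, $\beta_{e_t}$ enters no other retained variable. Such $Z_t$ are thus i.i.d. uniform and independent of the other retained variables under both laws, and can be discarded. What remains is a function of $\beta$ and of the following variables, for $t\in I$:

- $Y_t$;
- $b_t^-$, if link $t-1$ is matched;
- $b_t^+$, if link $t$ is matched.

By (P1), time $t$ contributes no divergence unless both links are matched. By (P2), it then contributes at most $C\delta^2$. The cuts are independent of the inputs and of the open links, so
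$$\mathrm{KL}(P_{j-1}\|P_j)\le C\delta^2\,2^{-j}\,\mathbb EL_{\mathsf V}.$$

Pinsker's inequality and summation over $j$ give $\mathrm{TV}(P_0,P_n)\le C\delta\sqrt{\mathbb EL_{\mathsf V}}$. This is at most $1/2$ for $\delta=c(1+\mathbb EL_{\mathsf V})^{-1/2}$. By (1) and Le Cam's two-point argument, every estimator has risk at least $c\delta^2$ under one of the two mixtures. Take $\mathsf V=\{w\}$ or $\mathsf V=\mathsf W$. □

It remains to show that $\mathbb EL_{\{w\}}\le C(1+N)$. This is clear if $np_w<1$, so assume $np_w\ge1$. Fix $t$ and condition on the event that $W_t=w$ and links $t-1,t$ are open, which has probability $p_w\tau^2$. Call a link *far* if neither of its ends lies in $\{t-1,t,t+1\}$.

With probability at most $3\sum_up_u^2$, one of the equalities
$$W_{t-2}=W_{t-1},\qquad W_{t-1}=W_{t+1},\qquad W_{t+1}=W_{t+2}$$
holds. If none holds, links $t-1$ and $t$ can only be matched by far links.

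Given $W_{t-1}=u\ne v=W_{t+1}$, we therefore need open far links of types $(u,w)$ and $(w,v)$. Two such links are either disjoint, or consecutive with inputs $(u,w,v)$. With $\alpha_u=n\tau p_wp_u$, union bounds show that they exist with probability at most
$$\min\{1,\ \alpha_u,\ \alpha_v,\ \alpha_u\alpha_v+n\tau^2p_up_wp_v\}\le2(1\wedge\alpha_u)(1\wedge\alpha_v)\le C\omega_u\omega_v,$$
where we used $np_w\ge1$. Hence
$$\mathbb EL_{\{w\}}\le Cnp_w\lambda^4\Big(\chi^2+\sum_up_u^2\Big).$$
Finally, $\sum_{u:\omega_u=1}p_u^2\le\chi^2$ and $np_w\lambda^4\sum_{u:\omega_u<1}p_u^2\le\lambda^2\chi\le1$. The lower bound of Theorem 1 follows. □

### 2.2 Proof of the upper bound

The loss is bounded and $N\le n$, so we may assume that $n$ exceeds any given constant. Split the trajectory into three blocks of length $\lfloor n/3\rfloor$. By Lemma 2(a), we may treat them as independent at the cost of a constant factor in the risk.

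Write $O=O_w$ and $m=np_w$. Let $\pi_u$ be the law of $X_t$ given $W_t=u$, whose entries are at least $\sigma$, and let $D_u=\operatorname{diag}(\pi_u)$. Put
$$A_u=O_uD_uQ_{u,w},\qquad B_v=O_vQ_{w,v}^\top D_w .$$
Both matrices have $s_{\min}\ge\kappa\sigma\lambda$. Define
$$\begin{aligned}H_u(y,j)&=\mathbb P(Y_{t-1:t}=(y,j)\mid W_{t-1:t}=(u,w)),\\ G_v(y',j)&=\mathbb P(Y_{t:t+1}=(j,y')\mid W_{t:t+1}=(w,v)),\\ T_{u,v,j}(y,y')&=\mathbb P(Y_{t-1:t+1}=(y,j,y')\mid W_{t-1:t+1}=(u,w,v)).\end{aligned}$$
Future inputs are independent of the current state, so
$$H_u=A_uO^\top,\qquad G_v=B_vO^\top,\qquad T_{u,v,j}=A_u\operatorname{diag}(O(j,\cdot))D_w^{-1}B_v^\top. \tag{3}$$
Estimate $H$, $G$ and $T$ on blocks 1, 2 and 3 by dividing empirical frequencies by $p_up_w$, $p_wp_v$ and $p_up_wp_v$. These estimators are unbiased.

Let $\mathcal H$ be the space of functions on $\mathsf W\times\mathsf Y$ with inner product $\sum_{u,y}p_uf(u,y)f'(u,y)$. We view $A=(A_u)$ as a map $\mathbb R^K\to\mathcal H$ with adjoint $A^*$, and treat the other families in the same way. Let $\Delta=\hat H-H$. Lemma 2(b) gives, for deterministic $f\in\mathcal H$ and $z\in\mathbb R^J$,
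$$\mathbb E\langle f,\Delta z\rangle^2\le \frac{C\|f\|^2\|z\|^2}{m},\qquad \mathbb E\|\Delta_u\|^2\le \frac{C}{mp_u}. \tag{4}$$

**Step 1: learning test functions.** Let $\Omega$ be multiplication by $\omega_u$ on $\mathcal H$, and let $\mathsf P$ be the orthogonal projection onto the range of $\Omega\hat H$. We show that $\mathsf PA$ is quantitatively injective, even when $\hat H$ is mostly noise. Put
$$S=A^*\Omega A\succeq(\kappa\sigma\lambda)^2\chi\, \mathrm{Id},\qquad E=S^{-1/2}A^*\Omega\Delta,\qquad R=\frac{\|\Omega\Delta\|^2}{\lambda^2\chi}.$$
Since $\Omega^2\preceq\Omega$, the columns of $\Omega AS^{-1/2}$ have norm at most one, and (4) gives $\mathbb E\|E\|^2\le C/m$. Since $\omega_u\le mp_u\lambda^2$, (4) also gives $\mathbb ER\le C$. The event
$$\|E\|\le\kappa^2\sigma\lambda\sqrt\chi/2 \tag{5}$$
therefore fails with probability at most $C/(m\lambda^2\chi)\le C/N$.

For $\zeta\in\mathbb R^K\setminus\{0\}$, let $q=\|S^{1/2}\zeta\|$ and $z=(O^+)^\top\zeta$. Then $\|z\|\le q/(\kappa^2\sigma\lambda\sqrt\chi)$. The function $f=\Omega\hat Hz=\Omega A\zeta+\Omega\Delta z$ lies in the range of $\mathsf P$. On (5),
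$$\langle f,A\zeta\rangle\ge q^2-q\|E\|\|z\|\ge q^2/2,\qquad\|f\|\le q(1+C\sqrt R).$$
As $\|\mathsf PA\zeta\|\ge\langle f,A\zeta\rangle/\|f\|$, we obtain
$$s_{\min}(\mathsf PA)^2\ge c\lambda^2\chi/(1+R). \tag{6}$$
The same argument applies to $B$ and the projection $\mathsf P'$ onto the range of $\Omega\hat G$, with a variable $R'$ independent of $R$.

**Step 2: a tensor of bounded size.** Choose orthonormal bases $(f_i)$ and $(f'_l)$ of the two ranges, padded with zeros to length $J$. Define $J\times J$ matrices by
$$\bar T_j(i,l)=\sum_{u,v,y,y'}p_up_v\,f_i(u,y)\,\hat T_{u,v,j}(y,y')\,f'_l(v,y').$$
Given the first two blocks, each entry has variance at most $C/m$ by Lemma 2(b). By (3), the conditional mean of $\bar T_j$ is $\bar A\operatorname{diag}(O(j,\cdot))\bar B^\top$, where $\bar A$ and $\bar B$ are the coordinate matrices of $\mathsf PA$ and $\mathsf P'BD_w^{-1}$. Their entries lie in $[-1,1]$, and
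$$s_{\min}(\bar A)=s_{\min}(\mathsf PA),\qquad s_{\min}(\bar B)\ge s_{\min}(\mathsf P'B).$$

Let $(\hat A,\hat O,\hat B)$ minimize
$$\sum_j\|\bar T_j-A'\operatorname{diag}(O'(j,\cdot))B'^\top\|^2$$
over $O'\in\mathcal O$ and $A',B'\in[-1,1]^{J\times K}$. The fitted tensor is at most twice as far from the conditional mean as $\bar T$ is. Lemma 3 and (6) then yield
$$\mathbb E\operatorname{dist}(\hat O,O)^2\le\frac CN+\frac{C\,\mathbb E[1+R]\,\mathbb E[1+R']}{m\lambda^4\chi^2}\le\frac CN .$$
This completes the proof of Theorem 1. □

## 3 Emission laws common to all inputs

Suppose now that the signal acts only on the transitions. The target is a single matrix of fixed size, used at every time step. Its estimation still requires a number of observations superlinear in $M$.

**Theorem 2.** *Under A1-2, with $p$ uniform on $M$ inputs,*
$$c\Big[1\wedge\Big(\frac1{n\lambda^4}+\frac{M^4}{n^3\lambda^8}\Big)\Big]\le\mathcal R_n^{\rm com}\le C\Big[1\wedge\Big(\frac1{n\lambda^8}+\frac{M^4}{n^3\lambda^8}\Big)\Big].$$
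*The bounds have the same order for all $n$ when $\lambda$ is fixed, and uniformly in $\lambda$ when $n\le M^2$.*

*Proof.* The upper bound is proved in Appendix A.1. For the lower bound, let $N'=n\lambda^4(1\wedge n\lambda^2/M^2)^2$. By Proposition 1, it suffices to show that $\mathbb EL_{\mathsf W}\le C(1+N')$.

If $n\lambda^2\ge M^2$, this follows from $\mathbb EL_{\mathsf W}\le n\tau^2$. Otherwise, fix $t$. Any two distinct links have the same type with probability $M^{-2}$. Outside an event of probability $5M^{-2}$, links $t-1$ and $t$ thus have different types and can only be matched by far links. The two far links are disjoint or consecutive, so
$$\mathbb EL_{\mathsf W}\le n\tau^2\Big(\frac5{M^2}+\frac{n^2\tau^2}{M^4}+\frac{2n\tau^2}{M^3}\Big)\le C\Big(1+N'+\frac{n^2\lambda^8}{M^3}\Big).$$
The last term is at most $1$ if $n\le M$, and at most $N'$ otherwise. □

The identifiability theorem of [David et al., 2024] allows infinite input spaces. The next statement shows that it has no uniform quantitative version in that generality. A similar phenomenon for semiparametric models is described in [Robins and Ritov, 1997].

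**Corollary 1.** *Let the inputs be i.i.d. with the uniform law on the Cantor set. Consider stationary models with a common emission matrix $O\in\mathcal O$ and a continuous map $(u,v)\mapsto Q_{u,v}\in\mathcal Q$. The minimax risk for $O$ is at least $c$ for every $n$.*

*Proof.* Partition the Cantor set into $M=2^i$ relatively open pieces of equal mass. Every model on $M$ inputs defines a locally constant, hence continuous, transition map. The positions of the inputs within their pieces are independent of all other variables. Apply Theorem 2 with $M\ge n$. □

## 4 Maximum likelihood

We return to input-dependent emissions. An MLE maximizes the likelihood of $Y_{1:n}$ given $W_{1:n}$ over the compact parameter set of A2, for an arbitrary initial distribution. It suffers from an incidental parameter effect of the kind found by [Neyman and Scott, 1948].

**Theorem 3.** *Assume A1-2 with $p$ uniform on $M$ inputs. Suppose that the entries of the true matrix $O_w$ are at most $1.05/J$, as holds for $O^0$. With probability at least $1-C(M/n+n/M^2)$, every MLE satisfies*
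$$\operatorname{dist}(\hat O_w,O_w)\ge 1/(20J).$$

For fixed $\lambda$ and $M^{5/3}\ll n\ll M^2$, the MLE therefore fails, while the estimator of Section 2.2 is uniformly consistent.

*Proof.* We may assume $n\ge M$. Call a time $2\le t\le n-1$ with $W_t=w$ *isolated* if the types $e_{t-1}$ and $e_t$ differ from $(w,w)$ and each occurs only once. Let $n_1$ be the number of isolated times and $n_2$ the number of other visits to $w$.

An interior visit is isolated unless there is another visit within distance two, or a far link repeats one of its two types. Thus
$$\mathbb En_2\le\frac2M+\frac nM\Big(\frac4M+\frac{2n}{M^2}\Big)\le\frac{8n^2}{M^3}.$$
By the inequalities of Chebyshev and Markov, $n_1+n_2\ge n/(2M)$ and $n_2<n/(54M)$ with the stated probability. On this event, $n_1>26n_2$.

Partition $\mathsf Y$ into nonempty sets $\mathsf Y_1,\dots,\mathsf Y_K$ of size at most $\lceil J/K\rceil\le2J/3$. Define
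$$O'(y,x)=\frac{0.9\,\mathbb 1\{y\in\mathsf Y_x\}}{|\mathsf Y_x|}+\frac{0.1}J,\qquad Q^x(i,l)=0.9\,\mathbb 1\{l=x\}+0.05\,\mathbb 1\{l=i\}+\frac{0.05}K .$$
These matrices are positive and have rank $K$. They lie in $\mathcal O$ and $\mathcal Q$ when $c_0$ is small enough.

Take any parameter with positive likelihood whose emission matrix at $w$ has entries at most $1.1/J$. Write its likelihood as a product of matrices, and modify the visits to $w$ one after another.

At an isolated time $t$, the current product has the form
$$f^\top Q\operatorname{diag}(O_w(Y_t,\cdot))\tilde Qh\le\frac{1.1}{J}\,(f^\top\mathbf1)\max_i(\tilde Qh)_i ,$$
where $f,h$ are nonnegative vectors and $Q,\tilde Q$ occur nowhere else. Let $x$ be such that $Y_t\in\mathsf Y_x$. Replace $Q$ by $Q^x$, replace this occurrence of $O_w$ by $O'$, and permute the rows of $\tilde Q$ so that the maximum is attained at $x$. The permuted matrix remains in $\mathcal Q$. Since $O'(Y_t,x)\ge1.45/J$, the product is multiplied by at least $0.9\times1.45/1.1>1.1$.

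At any other visit, only replace $O_w$ by $O'$. This multiplies the product by at least $1/11$.

The final product is the likelihood of an admissible parameter, and it exceeds the original by a factor of at least $1.1^{n_1}11^{-n_2}>1$. Every MLE $\hat O_w$ must therefore have an entry larger than $1.1/J$, which proves the claim. □

## 5 Conclusion

For finite alphabets and i.i.d. inputs, the effective sample size for the emission laws at an input is the number of visits, times $\lambda^4$, times one coverage factor for each adjacent transition. This measures how far the identifiability result of [David et al., 2024] can be made quantitative, and maximum likelihood does not attain the resulting rate.

The optimal power of $\lambda$ in Theorem 2 is left open when $n>M^2$. We have not tracked the dependence on $K,J,\sigma,\kappa$, and our estimators use the input law and the constants of A2. Dependent inputs and adaptive estimators are natural next questions.

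## A Additional proofs

### A.1 Proof of the upper bound in Theorem 2

Below $M^{5/3}$ observations, we must pool information across inputs. We do so with a moment condition whose terms cannot cancel. We may assume that $n\ge M$ and that $n$ exceeds any given constant.

**The moment condition.** Add a superscript $w$ to the arrays in (3), and let $\mu^w=O\pi_w$ be the law of $Y_t$ given $W_t=w$. For $z\in\mathbb R^J$, define
$$\Sigma=M^{-2}\sum_{u,w}(H_u^w)^\top H_u^w,$$
$$\Psi(z)=M^{-3}\sum_{u,w,v}\Big[(H_u^w)^\top\Big(\langle\mu^w,z\rangle\sum_jz_jT^w_{u,v,j}-H_u^wzz^\top(G_v^w)^\top\Big)G_v^w\Big]\otimes(\mu^w)^{\otimes K}.$$
Let $S_w=M^{-1}\sum_u(A_u^w)^\top A_u^w$ and $S'_w=M^{-1}\sum_v(B_v^w)^\top B_v^w$. Both are at least $c\lambda^2\,\mathrm{Id}$. With $\zeta=O^\top z$, equation (3) gives
$$\Sigma=O\Big(\frac1M\sum_wS_w\Big)O^\top,\qquad\Psi(z)=\frac1M\sum_w\big[OS_w\Gamma(\pi_w)S'_wO^\top\big]\otimes(O\pi_w)^{\otimes K}, \tag{7}$$
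where
$$\Gamma(\pi)_{xx'}=-\zeta_x\zeta_{x'}\quad(x\ne x'),\qquad\Gamma(\pi)_{xx}=\sum_{x'\ne x}\frac{\pi(x')}{\pi(x)}\zeta_x\zeta_{x'}.$$
Let $q(\zeta)=\max_{x\ne x'}|\zeta_x\zeta_{x'}|$. If $q(\zeta)=0$, then $\Psi(z)=0$.

Conversely, the entries of $\big(\prod_x\pi(x)\big)\Gamma(\pi)$ are homogeneous polynomials of degree $K$ in $\pi$, with coefficients bounded by $q(\zeta)$. Hence there is a tensor $\Phi$ with $\|\Phi\|\le Cq(\zeta)$ such that, for all matrices $F$ and all positive $\pi$,
$$\langle\Phi,F\otimes\pi^{\otimes K}\rangle=\Big(\prod_x\pi(x)\Big)\operatorname{tr}(\Gamma(\pi)^\top F).$$
Apply $O^+$ to each of the $K+2$ modes of $\Psi(z)$ and pair the result with $\Phi$. This gives
$$Cq(\zeta)\|\Psi(z)\|\ge\frac{\sigma^K}M\sum_w\big\|S_w^{1/2}\Gamma(\pi_w)(S'_w)^{1/2}\big\|^2\ge c\lambda^4q(\zeta)^2.$$
Therefore
$$q(O^\top z)\le C\lambda^{-4}\|\Psi(z)\|. \tag{8}$$

**Estimating the moments.** Each entry of $\Sigma$, and each coefficient of the quadratic map $\Psi$, is a signed sum of boundedly many averages over $(u,w,v)$ of products. The factors of a product are entries of one of the following lists:

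- $H,H$;
- $H,T,G$ and $K+1$ copies of $\mu$;
- $H,H,G,G$ and $K$ copies of $\mu$.

Split the trajectory into $K+4$ blocks, treated as independent by Lemma 2(a). Replace each factor by its unbiased frequency estimator from its own block, and call the results $\hat\Sigma$ and $\hat\Psi$.

A factor indexed by $d_i$ of the letters $u,w,v$ has means in $[0,1]$. By Lemma 2(b), its array of errors has covariance at most $C(M^{d_i}/n)\,\mathrm{Id}$. Expand each product into means and errors. Consider the term in which a nonempty set $\mathcal I$ of factors, involving $d$ letters in total, is replaced by errors. After averaging out the other letters, it is a combination of $M^d$ distinct entries of the tensor product of these errors, with coefficients at most $M^{-d}$. By independence, its second moment is at most
$$CM^{-d}\prod_{i\in\mathcal I}\frac{M^{d_i}}n .$$
Put $r=M^2/n$ and use $M/n\le1$. Up to the factor $C$, this gives the following bounds.

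| Factors in $\mathcal I$ other than $\mu$ | Bound |
|---|---|
| none | $1/n$ |
| only $H$'s, or only $G$'s | $M^{-2}r(1+r)=(1+r)/n$ |
| $H$'s and $G$'s, without $T$ | $M^{-3}r^2(1+r)^2\le(1+r)^2/n$ |
| including $T$ | $(1+r)^2/n$ |

Thus $\varepsilon=\|\hat\Sigma-\Sigma\|+\sup_{\|z\|\le1/\kappa}\|\hat\Psi(z)-\Psi(z)\|$ satisfies
$$\mathbb E\varepsilon^2\le C(1/n+M^4/n^3). \tag{9}$$

**Recovering $O$.** Let $\hat O$ minimize
$$\|(\mathrm{Id}-O'O'^+)\hat\Sigma\|+\max_x\|\hat\Psi(z'_x)\|$$
over $O'\in\mathcal O$, where the $z'_x$ are the rows of $O'^+$. At $O'=O$ this criterion is at most $\varepsilon$. At $\hat O$, the criterion computed with the true moments is therefore at most $2\varepsilon$.

Put $U=\hat O^+O$ and $\eta=\varepsilon/\lambda^4$. By (7), $\|O-\hat OU\|\le C\eta$. By (8), every row $\zeta$ of $U$ has $q(\zeta)\le C\eta$.

Suppose $\eta$ is below a small constant. Then $s_{\min}(U)\ge c$. Each row of $U$ has an entry of modulus at least $c$, so its other entries have modulus at most $C\eta$. The large entries lie in distinct columns, since otherwise some column would have norm at most $C\eta$. The column sums of $U$ are within $C\eta$ of one, because $O$ and $\hat O$ are column-stochastic. Hence $U$ is within $C\eta$ of a permutation matrix, and $\operatorname{dist}(\hat O,O)\le C\eta$.

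For larger $\eta$ this inequality is trivial. Together with (9), it proves the upper bound. □

### A.2 Technical results

The following lemmas are known or routine, and we include their proofs. The first combines the contraction coefficient of [Ahlswede and Gács, 1976] with the erasure comparison of [Polyanskiy and Wu, 2017].

**Lemma 1.** *Consider two laws for a finite-valued vector $(V,Z_1,\dots,Z_m)$ with $Z_i\in\{-1,1\}$. Write $\mathsf D(\cdot)$ for the KL divergence between the two laws of a variable. Let $\eta_i$ be independent signs of mean $\rho\in[0,1]$, independent of this vector. Let the random set $\mathcal I$ contain each index independently with probability $\rho^2$. Then*
$$\mathsf D(V,\eta_1Z_1,\dots,\eta_mZ_m)\le\mathbb E_{\mathcal I}\,\mathsf D(V,Z_{\mathcal I}).$$

*Proof.* The divergence between signs of means $x$ and $y$ is $\int_y^x(x-s)(1-s^2)^{-1}ds$. For means $\rho x$ and $\rho y$ it equals $\rho^2\int_y^x(x-s)(1-\rho^2s^2)^{-1}ds$, which is at most $\rho^2$ times as large. The chain rule gives
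$$\mathsf D(V,\eta Z)\le(1-\rho^2)\mathsf D(V)+\rho^2\mathsf D(V,Z).$$
Apply this to each coordinate in turn, placing the other retained variables in $V$. □

**Lemma 2.** *Assume A1-2 and let $V_t=(W_t,X_t,Y_t)$.*

*(a) The joint law of $b$ consecutive blocks is at most $\sigma^{1-b}$ times the product of their marginal laws.*

*(b) For every function $f$ and every $\ell\ge1$,*
$$\operatorname{Var}\Big(\frac1\ell\sum_{t=1}^\ell f(V_{t-1:t+1})\Big)\le\frac C\ell\,\mathbb E f(V_{0:2})^2.$$

*Proof.* The chain has kernel $P((w,x,y),(w',x',y'))=p_{w'}Q_{w,w'}(x,x')O_{w'}(y',x')$ and invariant law $\nu(w',x',y')=p_{w'}\pi_{w'}(x')O_{w'}(y',x')$. Every row of $P$ therefore lies between $\sigma\nu$ and $\nu/\sigma$. The upper inequality, applied at each block boundary, gives (a).

By the lower inequality, $P=\sigma\mathbf1\nu^\top+(1-\sigma)P'$, where $P'$ is a Markov kernel preserving $\nu$. Hence $P$ contracts centred functions in $L^2(\nu)$ by the factor $1-\sigma$. Summands at distance $h\ge2$ have correlation at most $(1-\sigma)^{h-2}$, which gives (b). □

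The last lemma is a stable form of simultaneous diagonalization; compare [Anandkumar et al., 2012].

**Lemma 3.** *Let $O,O'\in\mathcal O$, $F_j=\operatorname{diag}(O(j,\cdot))$ and $F'_j=\operatorname{diag}(O'(j,\cdot))$. Let $A,B,A',B'$ be $J\times K$ matrices, with $A$ and $B$ of rank $K$. If $\|AF_jB^\top-A'F'_jB'^\top\|\le\varepsilon$ for all $j$, then*
$$\operatorname{dist}(O,O')\le\frac{C\varepsilon}{s_{\min}(A)\,s_{\min}(B)}.$$

*Proof.* Let $\eta=\varepsilon/(s_{\min}(A)s_{\min}(B))$, which we may assume to be below a small constant. With $U=A^+A'$ and $V=(B^+B')^\top$, we have $\|F_j-UF'_jV\|\le\eta$. Summing over $j$ gives $\|\mathrm{Id}-UV\|\le J\eta$. Hence $U$ and $V$ are invertible, and $UF'_jU^{-1}=(UF'_jV)(UV)^{-1}$ is within $C\eta$ of $F_j$.

Let $z$ be column $x'$ of $U$, normalized to have unit length. Then $\|F_jz-O'(j,x')z\|\le C\eta$ for all $j$. Choosing $x$ with $|z_x|\ge K^{-1/2}$ gives $|O(j,x)-O'(j,x')|\le C\eta$ for all $j$. The columns of $O'$ are at least $\sqrt2\kappa$ apart, so for small $\eta$ the map $x'\mapsto x$ is a permutation. □
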